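# Self-Decomposable Kernels and a Polynomial-Time Convolution Trick

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishiyama and Fukumizu reduced kernel means of infinitely divisible distributions, and their inner products, to values of infinitely divisible densities. They left open how to compute these values. We give two answers on $\mathbb R^d$. First, every self-decomposable kernel $\kappa$ can be evaluated to within $\varepsilon\kappa(0)$, from samples of its driving Lévy process, at a cost polynomial in $d$, $1/\varepsilon$ and the logarithm of its range of frequencies. This class contains the stable, tempered stable and generalized hyperbolic kernels, and their convolutions with arbitrary shape matrices. Second, random Fourier features of $\alpha$-stable kernels can be drawn by a Gibbs sampler with spectral gap at least $\alpha/(2+\alpha)$, whatever the dimension and the matrices. This includes $\alpha<1$, where the target is not log-concave. We also obtain a polynomial-time volume algorithm for central sections of the nonconvex $\ell_p$ balls, $0<p<1$. In the other direction, approximating stable densities with relative error is NP-hard, and evaluating all infinitely divisible kernels would solve the closest vector problem to within a factor $6\sqrt d$.

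## 1 Introduction

Let $k(x,y)=\kappa(x-y)$ be a bounded continuous positive-definite kernel on $\mathbb R^d$, with reproducing kernel Hilbert space $\mathcal H$. The kernel mean of a probability measure $P$ is $m_P=\kappa*P$. Algorithms built on kernel means need two quantities:

- (i) the values $m_P(x)$;
- (ii) the inner products $\langle m_P,m_Q\rangle_{\mathcal H}$.

Nishiyama and Fukumizu (2016) call $\kappa$ *convolutionally infinitely divisible* (CID) if it is the bounded continuous density of a symmetric infinitely divisible law. They proved that CID kernels are characteristic. They also observed that, for infinitely divisible $P$ and $Q$, both (i) and (ii) are values of a density obtained by adding Lévy–Khintchine triplets. This is their *convolution trick*.

For Gaussians, the trick leaves one determinant and one linear system to compute. The other classical families stay within a parametric class only when their parameters are matched. For instance, elliptical stable laws with non-proportional matrices generally have a non-elliptical convolution. Nishiyama and Fukumizu regard the general case as intractable and ask for efficient approximation algorithms. Existing methods do not settle this in high dimension. Formulas for general stable densities involve an integral over the sphere (Abdul-Hamid and Nolan, 1998). Random Fourier features (Rahimi and Recht, 2007) need a spectral sampler, and the direct samplers cover isotropic, elliptical and product kernels (Langrené et al., 2024). Log-concave methods apply directly only when the density or its Fourier transform is log-concave.

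Our first contribution is one polynomial-time algorithm for all *self-decomposable* CID kernels (Theorem 3.1). This class is closed under convolution and contains every family named in Example 3.4 of Nishiyama and Fukumizu (2016). We approximate the kernel by a mixture of log-concave densities. The contributions of the components to $\kappa(0)$ turn out to be log-concave in the mixing parameter.

Our second contribution is a dimension-free spectral gap for the standard Gibbs sampler of a product of centred Gaussian scale mixtures (Theorem 4.1). It applies to stable, Student's $t$ and normal inverse Gaussian (NIG) kernels. The sampler is that of Welling et al. (2002); see Kuric et al. (2025) for its history. Polynomial bounds for related samplers are known under log-concavity assumptions (Lee and Zhang, 2024; Ascolani and Zanella, 2025; Cui and Qin, 2025), and Awadelkarim et al. (2026) prove geometric ergodicity for generalized inverse Gaussian (GIG) mixtures. Those works allow data terms. Ours concerns centred targets, but the target need not be log-concave and the bound does not depend on the matrices.

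Convexity in logarithmic scale variables has been used before, by Brydges and Spencer (2012) for gradient fields and by Nayar and Tkocz (2020) for sections of the cross-polytope. The closest idea is that of Eskenazis et al. (2018, Theorem 13), who apply the Gaussian B-inequality to mixtures with log-concave log-scales. That hypothesis already fails for stable laws with $1<\alpha<2$, so we construct different latent variables.

Section 2 collects the tools. Sections 3 and 4 prove the two main theorems and derive the convolution trick from them. Section 5 gives applications, and Section 6 proves the hardness results.

## 2 Preliminaries: Self-Decomposable Kernels and Log-Concavity

A CID kernel has an integrable Fourier transform $e^{-\psi}$, with $\psi\ge0$. Write

$$Z=\int e^{-\psi(\omega)}d\omega=(2\pi)^d\kappa(0),\qquad \Lambda(d\omega)=Z^{-1}e^{-\psi(\omega)}d\omega .$$

We call $\Lambda$ the *spectral law*. The density of $N(0,\sigma^2I_d)$ is denoted by $\varphi_\sigma$.

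The law of $X$ is *self-decomposable* if, for each $c\in(0,1)$, it is the law of $cX$ plus an independent vector. Such a law is that of $\int_0^\infty e^{-t}dL_t$ for a Lévy process $L$, its *driving process* (Sato, 1999, Theorem 17.5). If $\mathbb E e^{i\omega^\top L_h}=e^{-h\chi(\omega)}$, then

$$\psi(\omega)=\int_0^1\chi(u\omega)\,\frac{du}{u}.\tag{1}$$

For a symmetric law, $\chi$ is even and nonnegative. The Lévy–Khintchine formula gives $\chi(u\omega)\le2\chi(v\omega)+2\chi((u-v)\omega)$. Integrating over $v\in[0,1]$, we obtain

$$\chi(u\omega)\le6\psi(\omega),\qquad 0\le u\le1.\tag{2}$$

**Definition 2.1.** A number $R\ge2$ is a *$\delta$-range* of $\kappa$ if $\psi(\omega)\le\delta$ for $|\omega|\le1/R$, and $\Lambda(|\omega|>R)\le\delta$.

Every CID kernel has a $\delta$-range for each $\delta>0$. Only $\log R$ will enter the cost.

We use Prékopa's theorem, that marginals of log-concave functions are log-concave, and the following results.

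**Theorem 2.2** (strong B-inequality; Cordero-Erausquin et al., 2004). *If $\gamma_n$ is the standard Gaussian measure and $K\subset\mathbb R^n$ is convex and origin-symmetric, then $t\mapsto\gamma_n(\operatorname{diag}(e^{t_1},\dots,e^{t_n})K)$ is log-concave.*

**Theorem 2.3** (Brascamp and Lieb, 1976). *Let $e^{-V}$ be a probability density on an open convex set, with $V\in C^2$ and $\nabla^2V\succ0$. Every bounded $C^1$ function $G$ satisfies $\operatorname{Var}G\le\mathbb E[\nabla G^\top(\nabla^2V)^{-1}\nabla G]$.*

Algorithmic costs are counted in the real-number model customary for log-concave sampling. An *$\eta$-estimate* of a positive number has relative error at most $\eta$ with probability at least $1-\eta$.

**Theorem 2.4.**

1. (Lovász and Vempala, 2006.) *If $q$ is a convex quadratic polynomial with coefficients at most $e^B$ in absolute value, an $\eta$-estimate of $\int_{[-1,1]^N}e^{-q}$ can be computed at cost $\operatorname{poly}(N,B,1/\eta)$.*
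2. (Applegate and Kannan, 1991.) *Let $T\ge1$ and $M\ge2N$ be integers. Let $F>0$ be log-concave on $[-T,T]^N$, with $|\partial_j\log F|\le1$. Divide this cube into cells of side $1/M$. The lazy nearest-neighbour Metropolis walk on their centres, with weights $F$, is within total variation $\eta$ of equilibrium after $\operatorname{poly}(N,T,M,\log(1/\eta))$ steps from any start.*

We need the second statement when $F$ itself has to be estimated.

**Lemma 2.5.** *Let $F$ be as in Theorem 2.4(2). Suppose that $\eta$-estimates of its values cost $\operatorname{poly}(B,1/\eta)$. Then, at cost $\operatorname{poly}(N,T,B,1/\eta)$, one can sample $F/\int F$ to within total variation $\eta$ and compute an $\eta$-estimate of $\int F$.*

*Proof.* On each cell, $\log F$ varies by at most $N/M$. Take $M$ of order $N/\eta$, run the walk, and return a uniform point of the last cell. Using fresh $\eta'$-estimates in the acceptance ratio changes each step by $O(\eta')$ in total variation. An inverse polynomial $\eta'$ therefore suffices.

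The same method samples the normalized densities $F^{i/K}$, $0\le i<K$, where $K=2NT$. The ratio $\int F^{(i+1)/K}/\int F^{i/K}$ is the mean of $F^{1/K}$ under the $i$th density. This function varies by at most a factor $e$ on the cube. Hence sample averages give $(\eta/4K)$-estimates of the ratios at polynomial cost. Their product, times $(2T)^N$, estimates $\int F$. ∎

## 3 Self-Decomposable Kernels and Polynomial-Time Evaluation

We state the main theorem in Section 3.1. Its proof consists of an approximation (Section 3.2) and a convexity argument (Section 3.3).

### 3.1 Main Theorem

**Theorem 3.1.** *There are an absolute constant $c>0$ and a randomized algorithm with the following property. Let $\kappa$ be any self-decomposable CID kernel on $\mathbb R^d$. Given $\varepsilon\in(0,1)$, a $c\varepsilon^2$-range $R$, a sampler for the increments $L_h$ of the driving process, and $y\in\mathbb R^d$, the algorithm returns $\widetilde\kappa$ such that*

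$$\mathbb P\big(|\widetilde\kappa-\kappa(y)|\le\varepsilon\kappa(0)\big)\ge3/4 .$$

*It uses $\operatorname{poly}(d,\log R,1/\varepsilon)$ operations and calls to the sampler.*

In particular, $Z$ is computed with relative error $\varepsilon$. Taking medians of independent runs makes the failure probability exponentially small.

**Example 3.2.** Let $\Delta_0,\dots,\Delta_m$ be positive semidefinite matrices, put $q_j=\omega^\top\Delta_j\omega/2$, and let

$$\psi(\omega)=q_0+\sum_{j=1}^m f_j(q_j),\tag{3}$$

where $e^{-f_j}$ is the Laplace transform of a positive self-decomposable variable. By (1), $L_h$ has the law of $\sqrt{2h}\,G_0+\sum_j\sqrt{\tau_j(2h)}\,G_j$. Here all variables are independent, $G_j\sim N(0,\Delta_j)$, and $\tau_j$ is the subordinator with Laplace exponent $uf_j'(u)$.

| Factor | $f(u)$ | $\tau$ |
|---|---|---|
| $\alpha$-stable | $u^{\alpha/2}$ | stable |
| Matérn, variance gamma | $\lambda\log(1+u)$ | compound Poisson with exponential jumps |
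| Tempered stable; NIG for $\rho=1/2$ | $\lambda((1+u)^\rho-1)$ | tempered stable plus compound Poisson with gamma jumps |

Rank-one matrices give all symmetric stable laws with discrete spectral measure. All symmetric generalized hyperbolic factors, including Student's $t$, are admissible because GIG laws are self-decomposable (Halgreen, 1979). For these, the sampler we assume is a sampler of the scalar process $\tau$.

**Remark 3.3.** Suppose that, for some $B\ge1$,

$$\psi(\omega)\le e^B|\omega|^{1/B}\quad(|\omega|\le e^{-B}),\qquad \int|\omega|^{1/B}e^{-\psi}\,d\omega\le e^B .$$

The first bound gives $Z\ge e^{-1}(2e^{-B^2}/\sqrt d)^d$. By Markov's inequality, there is then a $\delta$-range with $\log R=\operatorname{poly}(d,B,\log(1/\delta))$.

For example, let the factors in (3) be stable with indices at least $\alpha$, and let the matrices be rational with nonsingular sum. Then $\psi\ge(\sum_jq_j)^{\alpha/2}-m-1$. Hence $B$ can be taken polynomial in $1/\alpha$ and the binary length of the input, however ill-conditioned the matrices are.

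### 3.2 Approximation by a Finite Sum

Fix $\delta\in(0,1/10]$ and a $\delta$-range $R$. Define

$$\sigma=\frac\delta R,\qquad H=\log\frac e\delta+d\log\frac{\sqrt{\pi d}\,R}{\sigma},\qquad R'=\frac{2\sqrt H}{\sigma},\qquad \ell=\log(RR'),$$

$$n=\lceil H(3H+\ell)/\delta\rceil,\qquad\theta=1/n,\qquad N=n^2 .$$

Thus $N=\operatorname{poly}(d,\log R,1/\delta)$ and $\theta\le1/4$. The ball of radius $1/R$ contains a cube of side $2/(R\sqrt d)$, so $Z\ge e^{-1}(2/(R\sqrt d))^d$. By the choice of $H$,

$$e^{-H}\int e^{-\sigma^2|\omega|^2/4}d\omega\le\delta Z.\tag{4}$$

Let $A$ be the matrix whose columns $a_1,\dots,a_N$ are independent copies of $L_\theta$. Define the probability density

$$\kappa_A(y)=\int_{[-1,1]^N}\varphi_\sigma(y-Av)\prod_{j=1}^N\frac\theta2|v_j|^{\theta-1}\,dv .$$

**Lemma 3.4.** *We have $\mathbb E\|\kappa_A-\kappa\|_\infty\le6\sqrt\delta\,\kappa(0)$. With probability at least $1-\delta$, all entries of $A$ are at most $Re^{nd}$ in absolute value.*

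*Proof.* The Fourier transform of $\kappa_A$ is $w\Phi$, where

$$w=e^{-\sigma^2|\omega|^2/2},\qquad\Phi=\prod_{j=1}^N(1-Y_j),\qquad Y_j=\theta\int_0^1(1-\cos(ua_j^\top\omega))u^{\theta-1}du .$$

We have $0\le Y_j\le1$. Indeed, $\int_0^z u^{\theta-1}\cos u\,du$ is clearly nonnegative for $z\le1$. For $z>1$ it is at least $\theta^{-1}\cos1-2>0$, by the second mean value theorem.

*The mean.* Put

$$\psi_N(\omega)=N\,\mathbb EY_1=\int_0^1\frac{1-e^{-\theta\chi(u\omega)}}{\theta}\,u^{\theta-1}du .$$

By (1), $\psi_N\le\psi$. We claim that

$$\psi_N(\omega)\ge\min(\psi(\omega),H)-2\delta,\qquad|\omega|\le R'.\tag{5}$$

Choose $s\in[0,1]$ with $\psi(s\omega)=\min(\psi(\omega),H)$. If $s\le e^{-\ell}$, this number is at most $\delta$ and the claim is trivial. Otherwise, for $u\in[e^{-\ell},s]$ we have $u^\theta\ge1-\theta\ell$, and (2) gives $\chi(u\omega)\le6H$. Therefore

$$\psi_N(\omega)\ge(1-3\theta H-\theta\ell)\big(\psi(s\omega)-\psi(e^{-\ell}\omega)\big).$$

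The first factor is at least $1-\delta/H$, and $\psi(e^{-\ell}\omega)\le\delta$. This proves (5).

*The second moment.* Let $\Omega=\{|\omega|\le R',\ \psi(\omega)\le H\}$ and fix $\omega\in\Omega$. Let $Y'$ be the part of $Y_1$ coming from $u<e^{-\ell}$. Then $Y_1-Y'\le2\theta\ell$ and $N\mathbb EY'\le\psi(e^{-\ell}\omega)\le\delta$. Since $Y_1^2\le2\theta\ell Y_1+Y'$, we get $N\mathbb EY_1^2\le3\delta$. Consequently

$$\mathbb E\Phi^2\le e^{-2\psi_N+3\delta}\le e^{-2\psi+7\delta},\qquad \mathbb E\Phi=(1-\psi_N/N)^N\ge e^{-\psi-H^2/N}\ge e^{-\psi-\delta}.$$

Thus, on $\Omega$,

$$\mathbb E|\Phi-e^{-\psi}|\le(e^{7\delta}-2e^{-\delta}+1)^{1/2}e^{-\psi}\le4\sqrt\delta\,e^{-\psi}.$$

*The remaining frequencies.* If $|\omega|\le R'$ and $\psi>H$, then (5) gives $\mathbb E\Phi\le e^{-H+2\delta}$. If $|\omega|>R'$, then $w\le e^{-H}e^{-\sigma^2|\omega|^2/4}$. In both cases,

$$w\,\mathbb E|\Phi-e^{-\psi}|\le3e^{-H}e^{-\sigma^2|\omega|^2/4}.$$

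By (4), these frequencies contribute at most $3\delta Z$. Splitting at $|\omega|=R$ also gives $\int(1-w)e^{-\psi}\le2\delta Z$. Altogether,

$$\mathbb E\int|w\Phi-e^{-\psi}|\le(4\sqrt\delta+5\delta)Z\le6\sqrt\delta\,Z .$$

Fourier inversion proves the first assertion.

For $z>0$, we have $\int_0^1(1-\cos uz)\,du/u=\gamma_{\rm E}+\log z-\operatorname{Ci}(z)$. This is at least $\log^+z$, because the cosine integral satisfies $\operatorname{Ci}<1/2$ and Euler's constant satisfies $\gamma_{\rm E}>1/2$. Hence $\mathbb E\log^+(|A_{ij}|/R)\le\theta\psi(e_i/R)\le\theta\delta$. Summing over the $dN$ entries and applying Markov's inequality proves the second assertion. ∎

### 3.3 A Log-Concave Representation

The factors $|v_j|^{\theta-1}$ are not log-concave. However, with $\beta=(1-\theta)/2$,

$$|v|^{\theta-1}=\frac1{\Gamma(\beta)}\int_{\mathbb R}e^{\beta r-e^rv^2}dr .$$

Thus $\kappa_A(y)=\int_{\mathbb R^N}F_y(r)\,dr$, where

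$$F_y(r)=\Big(\frac{\theta}{2\Gamma(\beta)}\Big)^Ne^{\beta\sum_jr_j}\int_{[-1,1]^N}e^{-\sum_je^{r_j}v_j^2}\,\varphi_\sigma(y-Av)\,dv.\tag{6}$$

**Lemma 3.5.** *Let $T=\lceil2n(H+\log(4N))\rceil$ and $C=[-T,T]^N$. For every $A$ and $y$:*

1. *$F_0$ is log-concave and $|\partial_j\log F_0|\le1/2$;*
2. *$0\le F_y\le F_0$;*
3. *$\int_{\mathbb R^N\setminus C}F_y\le\delta\kappa(0)$.*

*Proof.* 1. The set

$$K_\eta=\{(v,z)\in[-1,1]^N\times\mathbb R^d:\ |z-Av/\sigma|\le\eta\}$$

is convex and origin-symmetric. The integral of $\exp(-\sum_je^{r_j}v_j^2-|z|^2/2)$ over it is a constant multiple of

$$e^{-\sum_jr_j/2}\,\gamma_{N+d}\big(\operatorname{diag}(\sqrt2e^{r_1/2},\dots,\sqrt2e^{r_N/2},1,\dots,1)K_\eta\big).$$

This is log-concave in $r$ by Theorem 2.2. Divide by the volume of the $d$-dimensional ball of radius $\eta$ and let $\eta\to0$. The limit is a constant multiple of the integral in (6) at $y=0$. Hence $F_0$ is log-concave.

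Next, $\partial_j\log F_0=\beta-\mathbb E[e^{r_j}v_j^2]$, where $v$ follows the normalized integrand. By Prékopa's theorem, the density of $v_j$ is $e^{-e^{r_j}v_j^2}$ times an even log-concave function. The latter is nonincreasing in $|v_j|$, so it can only reduce the Gaussian second moment. Thus $0\le\mathbb E[e^{r_j}v_j^2]\le1/2$.

2. The function $y\mapsto F_y(r)$ is even and, by Prékopa's theorem, log-concave. It is therefore largest at $0$.

3. We have $F_y(r)\le\varphi_\sigma(0)\prod_jp(r_j)$, where

$$p(r)=\frac{\theta e^{\beta r}}{2\Gamma(\beta)}\int_{-1}^1e^{-e^rv^2}dv\le\theta e^{-\theta|r|/2}$$

is a probability density. The omitted integral is thus at most $4Ne^{-\theta T/2}\varphi_\sigma(0)\le e^{-H}\varphi_\sigma(0)$. By (4), this is at most $\delta\kappa(0)$. ∎

*Proof of Theorem 3.1.* Take $\delta=c\varepsilon^2$ and draw $A$. By Lemma 3.4, with probability at least $9/10-\delta$ its entries are bounded by $Re^{nd}$ and

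$$\|\kappa_A-\kappa\|_\infty\le60\sqrt\delta\,\kappa(0).$$

If the bound on the entries fails, return $0$. Also return $0$ if $|y|>2\sum_j|a_j|+\sigma\sqrt{2\log(1/\delta)}$. In that case $\varphi_\sigma(y-Av)\le\delta\varphi_\sigma(Av)$ on the cube, so $\kappa_A(y)\le\delta\kappa_A(0)$.

In the remaining case, for $r\in C$ the integrand in (6) is $e^{-q}$ for a convex quadratic $q$ with coefficients bounded by $\exp(\operatorname{poly}(d,\log R,1/\delta))$. Theorem 2.4(1) gives estimates of $F_0(r)$ and $F_y(r)$ at polynomial cost. By Lemmas 2.5 and 3.5, we can estimate $\int_CF_0$ and sample from the normalized restriction of $F_0$ to $C$. Under this law,

$$\int_CF_y=\Big(\int_CF_0\Big)\,\mathbb E\frac{F_y(r)}{F_0(r)} .$$

The ratio lies in $[0,1]$, so $O(\delta^{-2})$ samples estimate its mean to within $O(\delta)$. Choose the accuracies of the subroutines so that their total failure probability is at most $1/20$. With Lemma 3.5(3), we obtain $\kappa_A(y)$ to within $O(\delta)(\kappa_A(0)+\kappa(0))$. A sufficiently small absolute constant $c$ completes the proof. ∎

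## 4 Kernel Means and Random Fourier Features

We now analyse a simple sampler for $\Lambda$ (Section 4.1), specialize it to stable kernels (Section 4.2), and compute (i) and (ii) (Section 4.3).

### 4.1 A Dimension-Free Spectral Gap

Let $S_1,\dots,S_m$ be independent, with smooth positive densities on $(0,\infty)$. Let $\Delta_j\succeq0$, with $\Delta_j\ne0$ for $j\ge1$ and $\sum_{j=0}^m\Delta_j\succ0$. Suppose that

$$e^{-\psi(\omega)}=\mathbb E\,e^{-\omega^\top\Delta(S)\omega/2},\qquad\Delta(s)=\Delta_0+\sum_{j=1}^ms_j\Delta_j,$$

is integrable. Then $\Lambda$ is a marginal of the joint law

$$Z^{-1}e^{-\omega^\top\Delta(s)\omega/2}\,d\omega\prod_j\mathbb P(S_j\in ds_j).\tag{7}$$

One step of the Gibbs sampler has two parts. Given $\omega$, draw the $s_j$ independently from the laws of the $S_j$ tilted by $e^{-s_jq_j}$. Then draw $\omega\sim N(0,\Delta(s)^{-1})$.

**Theorem 4.1.** *Suppose that $z\mapsto\mathbb P(S_j^{-\rho_j}>z)$ is log-concave for each $j$, where $\rho_j\ge\rho>0$. Then, under (7), every $g\in L^2(\Lambda)$ satisfies*

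$$\operatorname{Var}\big(\mathbb E[g(\omega)\mid s]\big)\le\frac1{1+\rho}\operatorname{Var}g(\omega).$$

*Hence the Gibbs sampler has spectral gap at least $\rho/(1+\rho)$, for all $d$, $m$ and $\Delta_0,\dots,\Delta_m$.*

*Proof.* By density, we may assume that $g$ is bounded. Put

$$r_j=\log s_j,\qquad W(r)=\tfrac12\log\det\Delta(s),\qquad G(r)=\mathbb E[g\mid s].$$

The matrices $P_j=s_j\Delta(s)^{-1/2}\Delta_j\Delta(s)^{-1/2}$ are positive semidefinite, and $\sum_jP_j\preceq I$. Define

$$D=\operatorname{diag}(\tfrac12\operatorname{tr}P_j)\succ0,\qquad\mathcal I_{jk}=\tfrac12\operatorname{tr}(P_jP_k).$$

Differentiation gives $\partial_jW=D_{jj}$ and $\nabla^2W=D-\mathcal I$. The entries of $\mathcal I$ are nonnegative, and its $j$th row sums to at most $D_{jj}$. By diagonal dominance, $\mathcal I\preceq D$.

Given $s$, the vector $(s_jq_j)_j$ has covariance $\mathcal I$, and $\partial_jG=-\operatorname{Cov}(g,s_jq_j\mid s)$. The Cauchy–Schwarz inequality gives $(v^\top\nabla G)^2\le\operatorname{Var}(g\mid s)\,v^\top Dv$ for every $v$. Therefore

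$$\nabla G^\top D^{-1}\nabla G\le\operatorname{Var}(g\mid s).\tag{8}$$

Now change variables to $t_j=-\log\mathbb P(S_j\le s_j)$. By hypothesis, $t_j$ is a convex increasing function of $s_j^{-\rho_j}$. Its inverse $h_j$ is smooth and concave, with $h_j'>0$. Since $r_j=-\rho_j^{-1}\log h_j(t_j)$, we have $r_j'\neq0$ and

$$r_j''=\rho_j(r_j')^2-\frac{h_j''}{\rho_jh_j}\ge\rho(r_j')^2 .$$

This change of variables maps the law of $S_j$ to the standard exponential law. Under (7), the density of $t$ on $(0,\infty)^m$ is thus proportional to $e^{-V}$, where $V(t)=\sum_jt_j+W(r(t))$. With $J=\operatorname{diag}(r_j')$,

$$\nabla^2V=J(D-\mathcal I)J+\operatorname{diag}(D_{jj}r_j'')\succeq\rho\,JDJ\succ0 .$$

The gradient of $G$ in $t$ is $J\nabla G$. Theorem 2.3 and (8) give

$$\operatorname{Var}G\le\rho^{-1}\mathbb E\operatorname{Var}(g\mid s)=\rho^{-1}(\operatorname{Var}g-\operatorname{Var}G),$$

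which is the asserted inequality. The transition operator $\mathcal K$ is self-adjoint and satisfies $\langle g,\mathcal Kg\rangle=\operatorname{Var}G$ for centred $g$. Its spectrum on centred functions therefore lies in $[0,1/(1+\rho)]$. ∎

**Lemma 4.2.** *The hypothesis of Theorem 4.1 holds with exponent $\rho$ for:*

1. *positive $\rho$-stable laws, $0<\rho<1$, and their exponential tilts;*
2. *GIG laws, with density proportional to $s^{\lambda-1}e^{-c_1/s-c_2s}$, when $\lambda<0$, $c_1>0$, $c_2\ge0$ and $\rho=\min(1,-\lambda)$.*

The untilted stable case also follows from Ferreira and Simon (2024).

*Proof.* 1. Up to scale, a positive stable variable is the limit of $S^{(n)}=\sum_{i\le n}x_i^{-1/\rho}$, where $x_1<x_2<\cdots$ are unit-rate Poisson arrival times (Samorodnitsky and Taqqu, 1994, Section 1.4). On the convex cone $0<x_1<\dots<x_n$, their density is $e^{-x_n}$. The function $S^{(n)}$ is convex. The function $(S^{(n)})^{-\rho}$ is concave, being a multiple of a power mean of negative order. So, for $b\ge0$,

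$$\mathbf 1\{(S^{(n)})^{-\rho}>z\}\,e^{-x_n-bS^{(n)}}$$

is log-concave in $(x,z)$. Integrate over $x$ and let $n\to\infty$.

2. The density of $S^{-\rho}$ is proportional to $z^{-\lambda/\rho-1}\exp(-c_1z^{1/\rho}-c_2z^{-1/\rho})$. It is log-concave, and hence so is its tail. ∎

**Example 4.3.** The gap is at least $\alpha/(2+\alpha)$ for stable factors of index at least $\alpha$. It is at least $1/3$ for NIG factors, and at least $1/2$ for Student's $t$ factors with $\nu\ge2$ degrees of freedom.

The last constant is optimal. For one isotropic Student factor, $1/s$ is gamma distributed under (7), with shape $(\nu+d)/2$. The test function $g=|\omega|^2$ then bounds the gap above by $(\nu+d+2)/(\nu+2d+2)$, which tends to $1/2$.

### 4.2 $\alpha$-Stable Kernels

**Corollary 4.4.** *Let $\psi=q_0+\sum_{j=1}^m q_j^{\alpha_j/2}$, with $0<\alpha\le\alpha_j<2$. Start the sampler from $N(0,\Delta_*^{-1})$, where $\Delta_*=\Delta_0+m^{2/\alpha}\sum_{j\ge1}\Delta_j$. It is within total variation $\varepsilon$ of $\Lambda$ after*

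$$O\big(\alpha^{-2}d\log(4md/\alpha)+\alpha^{-1}\log(1/\varepsilon)\big)$$

*steps, uniformly in the matrices.*

*Proof.* We have $u^{\alpha_j/2}\le1/m+m^{2/\alpha}u$ for $u\ge0$, so $\psi\le1+\omega^\top\Delta_*\omega/2$. Also,

$$Z=(2\pi)^{d/2}\,\mathbb E\det\Delta(S)^{-1/2},\qquad\Delta(S)\succeq m^{-2/\alpha}\min(1,S_1,\dots,S_m)\,\Delta_* .$$

The density of the initial law with respect to $\Lambda$ is therefore at most

$$M=e\,m^{d/\alpha}\Big(1+\sum_j\mathbb ES_j^{-d/2}\Big).$$

Since $\mathbb ES_j^{-d/2}=\Gamma(1+d/\alpha_j)/\Gamma(1+d/2)$, we have $\log M=O((d/\alpha)\log(4md/\alpha))$. By Theorem 4.1, the distance after $i$ steps is at most $\sqrt M(1+\alpha/2)^{-i}$. ∎

A step costs $O(md^2+d^3)$ expected operations, since tilted stable variables can be drawn in bounded expected time (Devroye, 2009).

### 4.3 The Convolution Trick

**Corollary 4.5.** *Let $\kappa$ be as in Theorem 3.1. The following can be computed at polynomial cost, with probability at least $3/4$.*

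1. *For any $P,Q$ that can be sampled: $m_P(x)$ and $\langle m_P,m_Q\rangle_{\mathcal H}$, to within $\varepsilon\kappa(0)$.*
2. *For translates $P,Q$ of symmetric self-decomposable laws $P_0,Q_0$: $\langle m_P,m_Q\rangle_{\mathcal H}$, to within $\varepsilon\|m_P\|_{\mathcal H}\|m_Q\|_{\mathcal H}$. Here the input includes samplers for the driving processes and a range of $\kappa*P_0*Q_0$.*
3. *For stable $\kappa,P,Q$, each elliptical or with a discrete spectral measure: the same inner product, to the same accuracy as in 2. The indices may differ and $P,Q$ may be skewed. The cost is polynomial in the input length, $1/\varepsilon$ and the reciprocal of the smallest index.*

*Proof.* For statement 1, average estimates of $\kappa(x-X)$ or $\kappa(X-Y)$ over $O(\varepsilon^{-2})$ independent samples $X\sim P$, $Y\sim Q$.

For the others, let $\kappa'$ be the kernel with Fourier transform $e^{-\psi}|\widehat P||\widehat Q|$, and let $\Lambda'$ be its spectral law. Then

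$$\langle m_P,m_Q\rangle_{\mathcal H}=(2\pi)^{-d}\int e^{-\psi}\widehat P\,\overline{\widehat Q}=\kappa'(0)\,\mathbb E_{\Lambda'}\cos(\arg\widehat P-\arg\widehat Q).$$

By the Cauchy–Schwarz inequality, $\kappa'(0)\le\|m_P\|_{\mathcal H}\|m_Q\|_{\mathcal H}$. In statement 2, the inner product is the value of $\kappa'=\kappa*P_0*Q_0$ at the difference of the translations. Driving processes add under convolution, so Theorem 3.1 applies. In statement 3, Theorem 3.1 and Remark 3.3 give $\kappa'(0)$. The phases are explicit, and Corollary 4.4 supplies samples for the expectation. ∎

The accuracy in statements 2 and 3 can be exponentially finer than that in statement 1. If $\kappa$ and $P$ are both standard isotropic Cauchy, then $\|m_P\|^2_{\mathcal H}=3^{-d}\kappa(0)$.

## 5 Connection to Machine Learning and Geometry

- **Mixture fitting and learning on distributions.** Kernel moment matching (Song et al., 2008) and support measure machines (Muandet et al., 2012) need Gram matrices of kernel means. Corollary 4.5 computes them for heavy-tailed components, each with its own shape matrix and tail index.

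- **Products of Student experts.** Let $a_1,\dots,a_m$ be rational vectors spanning $\mathbb R^d$. The unnormalized density $\prod_j(1+(a_j^\top\omega)^2)^{-\lambda_j}$ of Welling et al. (2002) is $e^{-\psi}$ for a kernel in Example 3.2. Suppose that $1/2+\eta\le\lambda_j\le1/\eta$. Keeping $d$ factors with independent $a_j$ and changing variables verifies Remark 3.3. Thus the partition function has an $\varepsilon$-estimate at a cost polynomial in the input length, $1/\eta$ and $1/\varepsilon$, even when $m>d$.

- **Volumes of nonconvex bodies.** For such vectors and $0<p<2$, let $\psi=\sum_j|a_j^\top\omega|^p$ and $K=\{\psi\le1\}$. This body is linearly equivalent to a central section of the $\ell_p^m$ ball. Polar integration gives $\operatorname{vol}K=Z/\Gamma(1+d/p)$. It also shows that $U^{1/d}\omega/\psi(\omega)^{1/p}$ is uniform on $K$, if $\omega\sim\Lambda$ and $U$ is independent and uniform on $[0,1]$. So $K$ can be approximately sampled, and its volume estimated, in polynomial time. For $p\ge1$ this is known by convexity (Dyer et al., 1991). For $p<1$, the star-shaped method of Chandrasekaran et al. (2010) does not apply in general. It needs a set of positive volume from which the whole body is visible.

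## 6 Limits on the Computation of Conjugate Kernels

Theorem 3.1 measures error against $\kappa(0)$ and assumes self-decomposability. We show that removing either restriction leads to a hard problem. The first reduction adapts that of Natarajan (1995) for sparse solutions of linear systems.

**Theorem 6.1.** *Fix a rational $\alpha\in(0,2)$. Given spanning vectors $a_1,\dots,a_m\in\{0,1\}^d$ and $y\in\mathbb Z^d$, let $\kappa$ have exponent $\sum_j|a_j^\top\omega|^\alpha$. It is NP-hard to approximate $\kappa(y)$ within a factor $2$.*

*Proof.* Take an instance of Exact Cover by 3-Sets on $d=3k$ points. Let the $a_j$ be the indicator vectors of the triples, together with the $d$ unit vectors. The vector $\mathbf 1$ lies in the span of $k$ of them exactly when an exact cover exists. Put $y=T\mathbf 1$, with $T\ge1$.

The kernel is the density of $\sum_jX_ja_j$, where the $X_j$ are independent with stable density $p(x)\asymp(1+|x|)^{-1-\alpha}$. Below, $K=\exp(O_\alpha(m\log m))$ does not depend on $T$.

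Suppose that a cover exists. Consider the event that $|X_j-T|\le1$ for its triples and $|X_j|\le1$ for the other triples. On this event, the unit vectors need only supply a vector with entries bounded by $m$. Hence

$$\kappa(y)\ge K^{-1}T^{-k(1+\alpha)}.$$

Suppose that no cover exists. Write $p(x)=\mathbb E\,\phi(x;S)$, where $\phi(\cdot;s)$ is the $N(0,s)$ density and $S$ is positive stable. Then $\kappa(y)$ is the expected $N(0,\Delta)$ density at $y$, where $\Delta=\sum_jS_ja_ja_j^\top$. Choose a basis $a_{j_1},\dots,a_{j_d}$ greedily, in decreasing order of $S_j$. By the Cauchy–Binet formula, $\det\Delta\ge\prod_iS_{j_i}$.

The squared distance from $\mathbf 1$ to the span of the first $k$ basis vectors is a nonzero ratio of integer Gram determinants. It is therefore at least $3^{-k}$. Let $v$ be the unit vector along the component of $\mathbf 1$ orthogonal to this span. Every $a_j$ with $S_j>S_{j_{k+1}}$ lies in the span, so $v^\top\Delta v\le3mS_{j_{k+1}}$. Consequently

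$$y^\top\Delta^{-1}y\ge\frac{(v^\top y)^2}{v^\top\Delta v}\ge\sum_{i\le k+1}\frac{z^2}{S_{j_i}},\qquad z^2=\frac{3^{-k}T^2}{3m(k+1)} .$$

The Gaussian density at $y$ is thus at most $\prod_{i\le k+1}\phi(z;S_{j_i})\prod_{i>k+1}\phi(0;S_{j_i})$. Sum over all ordered tuples of distinct indices and take expectations:

$$\kappa(y)\le m^dp(z)^{k+1}p(0)^{d-k-1}\le KT^{-(k+1)(1+\alpha)} .$$

An integer $T>16K^2$ of polynomial binary length separates the two cases. ∎

The second reduction uses the periodic Gaussian of Aharonov and Regev (2005). In $\mathrm{GapCVP}_{6\sqrt d}$, one is given an integer lattice $\mathcal L=A\mathbb Z^d$ of full rank, a point $y\in\mathbb Z^d$ and a rational $\sigma>0$. The task is to distinguish $\operatorname{dist}(y,\mathcal L)\le\sigma/2$ from $\operatorname{dist}(y,\mathcal L)\ge3\sigma\sqrt d$. Its hardness is a standard assumption of lattice cryptography.

**Proposition 6.2.** *Suppose that CID kernels with a Gaussian part and a finitely supported Lévy measure, given in binary, can be evaluated to within $\kappa(0)/10$ in randomized polynomial time. Then $\mathrm{GapCVP}_{6\sqrt d}$ can be solved in randomized polynomial time.*

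*Proof.* Put $\Theta(y)=\sum_{z\in\mathbb Z^d}e^{-|y-Az|^2/2\sigma^2}$. In the near case, translate $y$ by a closest lattice vector and pair $z$ with $-z$. This gives $\Theta(y)/\Theta(0)\ge e^{-1/8}>0.88$. In the far case, Banaszczyk (1993, Lemma 1.5) gives $\Theta(y)/\Theta(0)\le2(\sqrt{2\pi e}\,e^{-\pi})^d<0.36$.

Let $\kappa_t$ have exponent $\sigma^2|\omega|^2/2+t\sum_j(1-\cos a_j^\top\omega)$, where the $a_j$ are the columns of $A$. Then $\kappa_t(y)=\sum_zp_t(z)\varphi_\sigma(y-Az)$ for a probability $p_t$ on $\mathbb Z^d$. By Fourier inversion, $p_t(z)/p_t(0)=\mathbb E\cos(z^\top\vartheta)$, where the $\vartheta_j$ are independent with density proportional to $e^{t\cos\vartheta_j}$ on $[-\pi,\pi]$. This ratio lies between $1-O(|z|^2/t)$ and $1$.

The sum $\sum_z|z|^2e^{-|y-Az|^2/2\sigma^2}$ is at most $2^{\operatorname{poly}}$ in the input length, as is the corresponding sum at $0$. Since $\Theta(0)\ge1$, some $t$ of polynomial binary length makes $\kappa_t(y)/\kappa_t(0)$ differ from $\Theta(y)/\Theta(0)$ by at most $0.01$. The ratio of the two estimated kernel values is then at least $0.7$ in the near case and below $0.53$ in the far case. ∎

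## 7 Conclusion

The convolution trick does not need closed forms or matched parameters. For symmetric self-decomposable laws, and for stable laws with discrete spectral measures and any skewness, it can be carried out at a cost polynomial in the dimension.

The polynomial in Theorem 3.1 has high degree, and we have not optimized it. The sampler of Section 4 is the more practical method. Two questions remain open: whether the spectral law of every self-decomposable kernel can be sampled in polynomial time, and whether the finer accuracy of Corollary 4.5 extends to all skewed self-decomposable laws.
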